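# Low-Rank Variational Inference for Uncertainty Quantification: the Trade-offs That Remain

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) replaces a target distribution $p$ on $\mathbb R^n$ by a simpler distribution $q$. Margossian, Pillaud-Vivien and Saul proved an impossibility theorem: a factorized $q$ recovers at most one of the marginal variances, the marginal precisions and the generalized variance of a correlated target. We determine how far this theorem extends when the covariance of $q$ is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank $r$. Two of the three pairwise trade-offs disappear at rank one. The third lasts until the family contains every covariance matrix: one can guarantee the variances within a factor $a$ and the precisions within a factor $b$ if and only if

$$ab\ \ge\ \frac{n-1}{r-1+\sqrt{n-r}}.$$

The lower bound holds for every divergence, and also for mixtures of $r+1$ factorized distributions. It follows from an exact description of the possible diagonals of a rank-$r$ factor covariance and its inverse, which extends a 1964 theorem of Fiedler from unrestricted matrices to every rank. Finally, we trace the obstruction to a sign constraint. If one entry of the diagonal term may be negative, then rank one suffices to match any two of the three measures, for every target.

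## 1. Introduction

Variational inference approximates a target $p$ by the member $q$ of a tractable family that minimizes a divergence. When the family does not contain $p$, some features of $p$ are lost. The divergence influences which features these are, but the family determines which can be retained together.

Let $p$ and $q$ have positive-definite covariances $\Sigma$ and $\Psi$. For a matrix $A$, we write $A^{-1}_{ij}$ for $(A^{-1})_{ij}$ and $|A|$ for its determinant. Margossian, Pillaud-Vivien and Saul (2025) study three measures of uncertainty:

1. the marginal variances $\Sigma_{ii}$;
2. the marginal precisions $\Sigma^{-1}_{ii}$;
3. the generalized variance $|\Sigma|$.

They show that if $\Psi$ is diagonal and $\Sigma$ is not, then $q$ matches at most one of the three. They close by suggesting that richer families obey impossibility theorems of their own.

We take up this question for a standard enrichment, the factor-analytic family

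$$\mathcal F_r=\big\{\Psi=D+L\succ0:\ D\succeq0\text{ is diagonal},\ L\succeq0,\ \operatorname{rank}L\le r\big\}.\tag{1}$$

We call VI with $\Psi\in\mathcal F_r$ *low-rank VI* (LR-VI). The set $\mathcal F_0$ consists of the diagonal covariances. The set $\mathcal F_{n-1}$ contains every covariance, as one sees by taking $D=\lambda_{\min}(\Psi)I$. Neither $p$ nor $q$ is assumed to be Gaussian.

Counting parameters suggests that the trade-offs should vanish almost at once. The three measures amount to $2n+1$ numbers, while $\mathcal F_2$ already has about $3n$ parameters. We show that this suggestion is wrong. Matching the variances and precisions can require rank $n-1$, and matching them within a constant factor can require rank proportional to $n$. We find the exact worst-case error at each rank, and the exact rank that each target requires.

*Outline.* Section 2 states the results and relates them to earlier work. Section 3 characterizes the variances and precisions that occur in $\mathcal F_r$. Section 4 uses this characterization to prove the impossibility theorem for LR-VI. Section 5 treats signed, mixture and sparse families, and Section 6 discusses the consequences.

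## 2. Summary of Contributions

### 2.1 Main Results

We measure errors multiplicatively, so that they do not depend on the units of the coordinates.

**Definition 1 (Accuracy).** For $a,b\ge1$, a covariance $\Psi$ is *$(a,b)$-accurate* for $\Sigma$ if, for all $i$,

$$\frac1a\le\frac{\Psi_{ii}}{\Sigma_{ii}}\le a\qquad\text{and}\qquad\frac1b\le\frac{\Psi^{-1}_{ii}}{\Sigma^{-1}_{ii}}\le b.$$

**Theorem 2 (Impossibility theorem for LR-VI).** *Let $1\le r\le n-2$.*

1. *(Pairs with the generalized variance.) For every $\Sigma$, some $\Psi\in\mathcal F_1$ matches both the variances and the generalized variance. Likewise, some $\Psi\in\mathcal F_1$ matches both the precisions and the generalized variance.*

2. *(Variances and precisions.) Every $\Sigma$ has an $(a,b)$-accurate approximation in $\mathcal F_r$ if and only if*
$$ab\ \ge\ \kappa_{n,r}:=\frac{n-1}{r-1+\sqrt{n-r}}.\tag{2}$$
*Moreover, exact matching fails on an open set of targets that comes arbitrarily close to the identity.*

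3. *(All three measures.) For every $a,b\ge1$ and $\delta>0$, there is a target for which all $(a,b)$-accurate $\Psi\in\mathcal F_r$ satisfy $|\Psi|\le\delta|\Sigma|$.*

Parts 1 and 3 are elementary; the substance of the theorem is part 2. It implies that an approximation with the correct precisions can be forced to misestimate a variance by a factor approaching $\kappa_{n,r}$, and vice versa. Increasing the rank helps very little at first, since $\kappa_{n,r}\sim\sqrt n$ whenever $r=o(\sqrt n)$. Table 1 illustrates this plateau.

| Rank $r$ | 1 | 10 | 100 | 1000 | 5000 |
|---|---|---|---|---|---|
| $\kappa_{n,r}$ | 100 | 91.8 | 50.4 | 9.14 | 1.97 |

*Table 1: The smallest value of $ab$ that LR-VI can guarantee in dimension $n=10{,}001$.*

To describe individual targets, define the *profile* of a matrix $A\succ0$ by

$$s_i(A)=\sqrt{A_{ii}A^{-1}_{ii}},\qquad i=1,\dots,n.$$

The Cauchy–Schwarz inequality gives $s_i\ge1$. The squares $s_i^2$ are the variance inflation factors of regression analysis. Rescaling the coordinates preserves both the profile and membership in $\mathcal F_r$. Hence LR-VI can match the variances and precisions of a target exactly when it can match the profile.

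**Theorem 3 (Profile theorem).** *Let $1\le r\le n-1$ and $s_1\ge\dots\ge s_n\ge1$. Some matrix in $\mathcal F_r$ has profile $(s_1,\dots,s_n)$ if and only if*

$$s_1\ \le\ \sum_{j=2}^{r}(s_j-1)+\sqrt{1+\sum_{j=r+1}^{n}(s_j^2-1)}.\tag{3}$$

Thus the smallest rank that matches the variances and precisions of a non-diagonal target is the first $r$ at which its sorted profile satisfies (3). Proposition 9 gives the corresponding criterion for $(a,b)$-accuracy.

The last result marks a limit on further extensions.

**Theorem 4 (Possibility theorem for a signed family).** *For every $\Sigma$ and any two of the three measures, some positive-definite matrix $\Psi=D+ww^\top$ matches both measures, where $D$ is diagonal with at most one negative entry.*

This family has $2n$ parameters. It meets a requirement that $\mathcal F_{n-2}$, with order $n^2$ parameters, does not.

### 2.2 Related Work

The case $r=0$ is the impossibility theorem of Margossian, Pillaud-Vivien and Saul (2025), which builds on Margossian and Saul (2023). The family (1) is used for VI by Miller et al. (2017), Ong et al. (2018) and Modi et al. (2025). Bhatia et al. (2022) analyze how the rank of a precision correction affects KL error, Frobenius error and computation, with a fixed isotropic diagonal term. For Bayesian linear regression, Odgers et al. (2026) show that factorized VI overestimates the average predictive variance on the training inputs, and Harvey et al. (2026) extend this to a low-rank family. These analyses concern the solutions of particular objectives. Our lower bounds apply to every member of the family.

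The closest mathematical result is due to Fiedler (1964). He proved that $s_1\ge\dots\ge s_n\ge1$ is the profile of some positive-definite matrix if and only if

$$s_1-1\le\sum_{j=2}^n(s_j-1).\tag{4}$$

This is the case $r=n-1$ of Theorem 3. Lemmas 5 and 8 below recover its two directions in the forms we need, and we claim no priority for them. Theorem 4 is a short consequence of the second lemma. Fiedler (1962) also treats M-matrices, which up to signs include the precisions of one-factor models with $D\succ0$. Fiedler and Pták (1997) treat diagonal blocks. We know of no earlier characterization for $1<r<n-1$, nor of the constant (2).

In factor analysis, a theorem of Reiersøl (1941) identifies the covariances that require $n-1$ factors; see Ning et al. (2015). That theorem concerns exact reproduction of the entire matrix. Here only $2n$ numbers must be reproduced, and only approximately.

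## 3. Proof of the Profile Theorem

Throughout, $P=A^{-1}$. To *rescale* coordinate $j$ by $c>0$ is to multiply row and column $j$ of $A$ by $\sqrt c$. If $A=D+L\in\mathcal F_r$ with $D=\operatorname{diag}(d_1,\dots,d_n)$, this multiplies $A_{jj}$ and $d_j$ by $c$ and divides $P_{jj}$ by $c$. We say that coordinate $j$ is *balanced* if $A_{jj}=P_{jj}=s_j$.

Since $P-PDP=PLP\succeq0$, we have $P_{jj}\ge d_jP_{jj}^2$. Thus, in any scaling,

$$d_jP_{jj}\le1.\tag{5}$$

For a set $T$ of coordinates, write $s_T=\big(1+\sum_{j\in T}(s_j^2-1)\big)^{1/2}$. Define

$$B_r(s_2,\dots,s_n)=\max_{S,T}\Big[\sum_{j\in S}(s_j-1)+s_T\Big],\tag{6}$$

where $S$ and $T$ partition $\{2,\dots,n\}$ and $|S|=r-1$. The function $B_r$ is continuous and nondecreasing in each argument.

The maximum in (6) is attained when $S$ holds the largest entries. Indeed, suppose that $i\in S$ and $j\in T$ have $s_i<s_j$. For each $E\ge0$, the function $x\mapsto x-\sqrt{x^2+E}$ is nondecreasing. Taking $E=s_T^2-s_j^2$ shows that exchanging $i$ and $j$ cannot decrease the expression in brackets. For a sorted profile, (3) therefore reads $s_1\le B_r(s_2,\dots,s_n)$.

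### 3.1 Two Inequalities

We first divide $s_1-1$ among the other coordinates. For $j\ge2$, let

$$\pi_j=-\frac{A_{1j}P_{1j}}{s_1+1}.$$

These numbers are invariant under rescaling. From $(AP)_{11}=1$ and $A_{11}P_{11}=s_1^2$, we obtain

$$\sum_{j\ge2}\pi_j=s_1-1.\tag{7}$$

**Lemma 5 (Contribution of one coordinate).** *For every $A\succ0$ and $j\ge2$, we have $\pi_j\le s_j-1$.*

*Proof.* Balance coordinate 1, and put

$$Z=A^{1/2}-A^{-1/2},\qquad f_+=\frac{(A^{1/2}+A^{-1/2})e_1}{\sqrt{2(s_1+1)}}.$$

Then $Z^2=A+P-2I$ and $\|f_+\|=1$. For $j\ge2$,

$$(Zf_+)_j^2=\frac{(A_{1j}-P_{1j})^2}{2(s_1+1)}\ge2\pi_j.\tag{8}$$

If coordinate $j$ is also balanced, the left side is at most $\|Ze_j\|^2=2(s_j-1)$. ∎

Summing over $j$ gives Fiedler's inequality (4). The next lemma brings in the rank. Let $g(\theta)=\theta+\theta^{-1}-2$.

**Lemma 6 (Trace inequality).** *Let $A=D+L\in\mathcal F_r$ with $r\le n-1$ and $A_{11}=P_{11}=s_1>1$. Suppose that $\theta\ge1$ and that $d_j\le1/\theta$ for all $j\ge2$. Then*

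$$\operatorname{tr}(A+P-2I)\ \ge\ 4(s_1-1)+(n-r-1)\,g(\theta).$$

*Proof.* Keep $Z$ and $f_+$ as above. The left side is $\operatorname{tr}Z^2$, which is at least $\sum_f\|Zf\|^2$ for any orthonormal collection of vectors $f$. We construct such a collection.

Let $f_-=Ze_1/\sqrt{2(s_1-1)}$. This is a unit vector, and it is orthogonal to $f_+$ because $A_{11}=P_{11}$. By (7) and (8),

$$\|Zf_+\|^2\ge2(s_1-1).$$

Also,

$$\|Zf_-\|^2\ge(e_1^\top Zf_-)^2=2(s_1-1).$$

Next, let $U=\{u:u_1=0,\ Lu=0\}$, a subspace of dimension at least $n-r-1$. For $u\in U$ we have $Au=Du$, and so $u^\top(A\pm I)e_1=0$. Hence $f=A^{1/2}u$ is orthogonal to both $f_+$ and $f_-$.

For $j\ge2$, the hypothesis gives $(1-d_j)^2\ge(1-1/\theta)^2=g(\theta)/\theta\ge g(\theta)d_j$. Therefore

$$\|Zf\|^2=\|(D-I)u\|^2\ge g(\theta)\,u^\top Du=g(\theta)\|f\|^2.$$

Summing over $f_+$, $f_-$ and an orthonormal basis of $A^{1/2}U$ proves the claim. ∎

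### 3.2 Necessity

We will apply Lemma 6 after a change of coordinates that makes both $D$ and the trace small. Besides rescalings, we use rotations within a block on which $D$ is a multiple of the identity. These also preserve $\mathcal F_r$.

**Proposition 7 (Rank constraint).** *Let $1\le r\le n-1$. The profile of every $A\in\mathcal F_r$, whether sorted or not, satisfies $s_1\le B_r(s_2,\dots,s_n)$.*

*Proof.* We may assume that $s_1>1$. Balance every coordinate, and relabel coordinates $2,\dots,n$ so that

$$d_2\le\dots\le d_n.$$

Set $S=\{2,\dots,r\}$, $T=\{r+1,\dots,n\}$, $k=r+1$ and $m=|T|=n-r$. In this proof, $s_j$ and $s_T$ always refer to the original profile. We will show that

$$s_1\le\sum_{j\in S}(s_j-1)+s_T.\tag{9}$$

It suffices to transform the coordinates in $T$, staying in $\mathcal F_r$, so that for some $\theta\ge1$,

$$d_j\le\frac1\theta\quad(j\ge2),\qquad\sum_{j\in T}(A_{jj}+P_{jj}-2)\le(m-1)g(\theta)+2(s_T-1).\tag{10}$$

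Indeed, each coordinate $j\notin T$ contributes $2(s_j-1)$ to the trace. Lemma 6 and (10) then give

$$4(s_1-1)\le2(s_1-1)+2\sum_{j\in S}(s_j-1)+2(s_T-1),$$

which is (9). To arrange (10), we use the identity

$$\sum_{j\in T}\Big(\theta+\frac{s_j^2}{\theta}-2\Big)=(m-1)g(\theta)+2(s_T-1)+\frac{(s_T-\theta)^2}{\theta}.\tag{11}$$

*Case 1: $d_k\le1/s_T$.* Take $\theta=s_T$. The ordering gives $d_j\le1/\theta$ on $S$. Rescale each $j\in T$ so that $P_{jj}=\theta$ and $A_{jj}=s_j^2/\theta$. By (5), we now have $d_j\le1/\theta$ on $T$ as well. The last term of (11) vanishes, so (10) holds.

*Case 2: $d_k>1/s_T$.* Take $\theta=1/d_k$. Then $\theta<s_T$, and (5) gives $\theta\ge s_k\ge1$. Again $d_j\le1/\theta$ on $S$. We transform $T$ in three steps.

First, rescale each $j\in T$ by $1/(\theta d_j)\le1$, so that $D$ equals $I/\theta$ on $T$. This does not decrease $P_{jj}$, and so (5) gives $s_j\le P_{jj}\le\theta$. The function $x+s_j^2/x$ increases for $x\ge s_j$. Hence (11) yields

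$$\sum_{j\in T}(A_{jj}+P_{jj}-2)\le(m-1)g(\theta)+2(s_T-1)+\frac{(s_T-\theta)^2}{\theta}.\tag{12}$$

Second, apply an orthogonal transformation within $T$ so that $A_{1j}=0$ for all $j>k$. This leaves unchanged the matrix $D$, the left side of (12), and the diagonal entries of $A$ and $P$ outside $T$. Let $\sigma=(A_{kk}P_{kk})^{1/2}$ in the new coordinates. Since now $\pi_j=0$ for $j>k$, equation (7) and Lemma 5 give

$$s_1\le\sum_{j\in S}(s_j-1)+\sigma.$$

If $\sigma\le s_T$, this proves (9) directly. Otherwise, using (5) once more,

$$P_{kk}\le\theta<s_T<\sigma.$$

Third, balance coordinate $k$. This rescales it by $P_{kk}/\sigma<1$, so the bound $d_k\le1/\theta$ persists. The function $x+\sigma^2/x$ decreases for $0<x\le\sigma$. Therefore the left side of (12) falls by

$$P_{kk}+\frac{\sigma^2}{P_{kk}}-2\sigma\ \ge\ \frac{(\sigma-\theta)^2}{\theta}\ \ge\ \frac{(s_T-\theta)^2}{\theta},$$

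where $P_{kk}$ denotes its value before this step. The decrease cancels the last term of (12), and (10) follows. ∎

### 3.3 Sufficiency

We begin with an explicit family of matrices. Given $\eta\in\mathbb R$ and $y_2,\dots,y_n\ge0$, put $u=(\sqrt{y_2},\dots,\sqrt{y_n})^\top$ and $y=\sum_jy_j$. Suppose that $\eta(1+y)\le1$, and let $c=\sqrt{1-\eta(1+y)}$. Direct multiplication verifies that

$$A=\begin{pmatrix}1-\eta y&c\,u^\top\\ c\,u&I+uu^\top\end{pmatrix}\quad\text{has inverse}\quad P=\begin{pmatrix}1+y&-c\,u^\top\\ -c\,u&I-\eta\,uu^\top\end{pmatrix}.\tag{13}$$

The lower block of $A$ is positive definite and has Schur complement $1/(1+y)$, so $A\succ0$. With $w=(c,u^\top)^\top$, we can write

$$A=\operatorname{diag}(\eta,1,\dots,1)+ww^\top.\tag{14}$$

In terms of $h_\eta(x)=(1+x)(1-\eta x)$, the profile is given by

$$s_1(A)^2=h_\eta(y),\qquad s_j(A)^2=h_\eta(y_j)\quad(j\ge2).\tag{15}$$

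**Lemma 8 (Rank-one realization).** *Let $s_1\ge\dots\ge s_n\ge1$ satisfy (4). Then some positive-definite matrix of the form (14) has profile $s$. If also $s_1^2-1\le\sum_{j\ge2}(s_j^2-1)$, then one can take $\eta\ge0$.*

*Proof.* If $s_2=1$, then (4) forces $s_1=1$, and we take $A=I$. Otherwise, let $\eta_0\in(0,1)$ solve $(1-\eta_0)^2=4\eta_0(s_2^2-1)$. Equivalently, $\max_xh_{\eta_0}(x)=s_2^2$. For $j\ge2$ and $\eta\in[-1,\eta_0]$, define

$$y_j(\eta)=\frac{2(s_j^2-1)}{1-\eta+\sqrt{(1-\eta)^2-4\eta(s_j^2-1)}}.$$

These functions are continuous and nonnegative, and they solve $h_\eta(y_j)=s_j^2$. The continuous function $V(\eta)=h_\eta\big(\sum_jy_j(\eta)\big)$ satisfies

$$V(-1)=\Big(1+\sum_{j\ge2}(s_j-1)\Big)^2,\qquad V(0)=1+\sum_{j\ge2}(s_j^2-1),\qquad V(\eta_0)\le s_2^2.$$

By (4), $V(-1)\ge s_1^2\ge V(\eta_0)$, so $V(\eta)=s_1^2$ for some $\eta$. Under the additional hypothesis, $V(0)\ge s_1^2$, and we can choose $\eta\in[0,\eta_0]$.

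At this value of $\eta$, we have $1-\eta(1+y)=(s_1^2-1)/y>0$. Thus (13) is defined, and (15) gives the required profile. ∎

For higher ranks, we merge the smallest entries of the profile into one, apply Lemma 8, and then split the merged coordinate.

*Proof of Theorem 3.* Necessity is Proposition 7. For sufficiency, assume (3), and let $T=\{r+1,\dots,n\}$. Since $s_T\le1+\sum_{j\in T}(s_j-1)$, inequality (4) holds. If $s_1^2-1\le\sum_{j\ge2}(s_j^2-1)$, then Lemma 8 gives a solution in $\mathcal F_1\subseteq\mathcal F_r$.

Otherwise $s_1>s_T$. Then $s_1$ is the largest entry of $(s_1,\dots,s_r,s_T)$, and (3) is exactly Fiedler's inequality for this shorter vector. By Lemma 8, it is the profile of a positive-definite matrix $M$ of size $r+1$. Rescale the last coordinate so that

$$M^{-1}_{r+1,r+1}=1,\qquad M_{r+1,r+1}=s_T^2.$$

The leading $r\times r$ block of $M$ now has Schur complement 1. Hence $M-e_{r+1}e_{r+1}^\top$ is positive semidefinite of rank $r$.

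Choose a unit vector $v\in\mathbb R^T$ with $v_j^2(s_T^2-1)=s_j^2-1$ for all $j\in T$. Let

$$E=\begin{pmatrix}I_r&0\\0&v\end{pmatrix}\in\mathbb R^{n\times(r+1)},\qquad\Psi=I+E(M-I)E^\top.$$

Since $E^\top E=I$, we have $\Psi\succ0$ and $\Psi^{-1}=I+E(M^{-1}-I)E^\top$. The first $r$ entries of the profile of $\Psi$ agree with those of $M$. For $j\in T$, we find $\Psi_{jj}=s_j^2$ and $\Psi^{-1}_{jj}=1$. Finally,

$$\Psi=\begin{pmatrix}0&0\\0&I_{n-r}\end{pmatrix}+E\big(M-e_{r+1}e_{r+1}^\top\big)E^\top\in\mathcal F_r.\qquad∎$$

## 4. Proof of the Impossibility Theorem

### 4.1 Accuracy for a Given Target

**Proposition 9 (Attainable errors).** *Let $1\le r\le n-1$, let $\Sigma$ have profile $s_1\ge\dots\ge s_n$, and put $\lambda=\sqrt{ab}$. Then $\mathcal F_r$ contains an $(a,b)$-accurate approximation of $\Sigma$ if and only if*

$$s_1\le\lambda\,B_r(\lambda s_2,\dots,\lambda s_n).\tag{16}$$

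*Proof.* An $(a,b)$-accurate $\Psi$ has $s_i/\lambda\le s_i(\Psi)\le\lambda s_i$ for all $i$. Proposition 7 and the monotonicity of $B_r$ then give (16).

Conversely, assume (16). If $s$ satisfies (3), put $s'=s$. If it does not, continuity gives $\mu\in(1,\lambda]$ with

$$s_1/\mu=B_r(\mu s_2,\dots,\mu s_n)\ge\mu s_2,$$

and we put $s'=(s_1/\mu,\mu s_2,\dots,\mu s_n)$. In either case $s'$ is sorted and satisfies (3), so it is the profile of some $\Psi\in\mathcal F_r$.

Write $(s_i'/s_i)^2=(ab)^{\gamma_i}$ with $\gamma_i\in[-1,1]$. Rescale $\Psi$ so that $\Psi_{ii}=a^{\gamma_i}\Sigma_{ii}$. Then $\Psi^{-1}_{ii}=b^{\gamma_i}\Sigma^{-1}_{ii}$, as required. ∎

### 4.2 The Variance-Precision Trade-off

We now prove part 2 of Theorem 2. Write $m=n-r$ and $\beta=r-1+\sqrt m$, so that $\kappa:=\kappa_{n,r}=(n-1)/\beta$. Both $\beta$ and $\kappa$ are at least 1.

*Proof of the lower bound.* For $x>0$, take $\eta=-1$ and $y_j=x$ in (13). This gives the target

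$$\Sigma_x=\operatorname{diag}(-1,1,\dots,1)+ww^\top,\qquad w=\big(\sqrt{2+(n-1)x},\ \sqrt x,\dots,\sqrt x\big)^\top.\tag{17}$$

By (15), its profile is $s_1=1+(n-1)x$ and $s_2=\dots=s_n=1+x$. For $t\ge1$, we have

$$B_r(t,\dots,t)=(r-1)(t-1)+\sqrt{mt^2-(m-1)}\le\beta t.$$

By Proposition 9, an $(a,b)$-accurate approximation therefore requires

$$ab\ \ge\ \frac{1+(n-1)x}{(1+x)\beta}.\tag{18}$$

The right side tends to $\kappa$ as $x\to\infty$.

For exact matching, (3) becomes $1+mx\le\sqrt{1+2mx+mx^2}$. This is equivalent to $m^2x^2\le mx^2$, which is false because $m\ge2$. The strict inequality $s_1>B_r(s_2,\dots,s_n)$ persists in a neighborhood of $\Sigma_x$. Since $\Sigma_x\to I$ as $x\to0$, the assertion about the open set follows. ∎

The lower bound does not depend on extreme targets. At $x=1$, the right side of (18) already exceeds $\kappa/2$. The matrix $\Sigma_1$ has $n-2$ unit eigenvalues, and its other two eigenvalues are $n\pm\sqrt{n^2-1}$.

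*Proof of the upper bound.* Let $\Sigma$ have sorted profile $s$. It suffices to verify (16) for $\lambda=\sqrt\kappa$. Put

$$N=\sum_{j=2}^rs_j+\Big(\sum_{j>r}s_j^2\Big)^{1/2}.$$

For $X\ge\sqrt m$, the function $X-\sqrt{X^2-(m-1)}$ is nonincreasing, so it is at most $\sqrt m-1$. Taking $X=\lambda\big(\sum_{j>r}s_j^2\big)^{1/2}$ gives

$$B_r(\lambda s_2,\dots,\lambda s_n)\ge\lambda N-(\beta-1).$$

By Cauchy–Schwarz, $N\ge\sum_{j\ge2}\omega_js_j$, where $\omega_j=1$ for $j\le r$ and $\omega_j=m^{-1/2}$ for $j>r$. These weights sum to $\beta$, and both $\omega_j$ and $s_j$ are nonincreasing. Chebyshev's sum inequality thus gives $\kappa N\ge\sum_{j\ge2}s_j$. Since $\lambda\le\kappa$,

$$\lambda B_r(\lambda s_2,\dots,\lambda s_n)\ \ge\ \sum_{j\ge2}s_j-\kappa(\beta-1)\ =\ \kappa+\sum_{j\ge2}(s_j-1)\ \ge\ s_1.$$

The last step uses (4) and $\kappa\ge1$. ∎

### 4.3 Trade-offs with the Generalized Variance

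*Proof of part 1.* For $\rho\in[0,1)$, let $C=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\in\mathcal F_1$. Then

$$\frac{|C|}{\prod_iC_{ii}}=(1-\rho)^{n-1}\big(1+(n-1)\rho\big),\qquad|C|\prod_iC^{-1}_{ii}=\frac{\big(1+(n-2)\rho\big)^n}{(1-\rho)\big(1+(n-1)\rho\big)^{n-1}}.$$

Both quantities are invariant under rescaling. By continuity, the first takes every value in $(0,1]$ and the second every value in $[1,\infty)$. By Hadamard's inequality, the corresponding quantities for $\Sigma$ lie in these ranges.

Choose $\rho$ to match the first quantity, and rescale $C$ to match the variances. The determinants then agree. The same argument with the second quantity handles the precisions. ∎

*Proof of part 3.* For $0<\varepsilon<1$, let $\Sigma=I-(1-\varepsilon)\mathbf 1\mathbf 1^\top/n$. Then

$$|\Sigma|=\varepsilon,\qquad\Sigma_{ii}\le1,\qquad\Sigma^{-1}_{ii}\ge\frac1{n\varepsilon}.$$

The profile is constant, so accurate approximations exist by Lemma 8. Let $\Psi=D+L\in\mathcal F_r$ be any $(a,b)$-accurate one.

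By (5), $D\preceq bn\varepsilon I$. Since $L$ has rank at most $r$, the smallest $n-r$ eigenvalues of $\Psi$ are at most $bn\varepsilon$. The others are at most $\operatorname{tr}\Psi\le an$. Hence

$$\frac{|\Psi|}{|\Sigma|}\le(an)^r(bn)^{n-r}\varepsilon^{\,n-r-1}.$$

As $r\le n-2$, this tends to zero with $\varepsilon$. ∎

## 5. Other Variational Families

### 5.1 A Signed Diagonal Term

*Proof of Theorem 4.* The family contains $\mathcal F_1$. The proof of part 1 above, which is valid for all $n\ge2$, therefore handles both pairs that involve the generalized variance.

For the remaining pair, sort the profile of $\Sigma$. It satisfies (4), so Lemma 8 realizes it by a matrix of the form (14). Rescaling this matrix to match the variances also matches the precisions, and it preserves the signs of the diagonal term. ∎

The negative entry does not make the Gaussian with covariance (13) expensive to use. Its inverse is explicit and its determinant is 1. One can sample it in $O(n)$ time by drawing

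$$z_{2:n}\sim\mathcal N(0,I+uu^\top),\qquad z_1\mid z_{2:n}\sim\mathcal N\Big(\frac{c\,u^\top z_{2:n}}{1+y},\ \frac1{1+y}\Big).$$

### 5.2 Low-Rank Precisions and Mixtures

Inversion exchanges variances with precisions and preserves the profile. Hence Theorem 3 and the threshold (2) also hold when $\Psi^{-1}$, instead of $\Psi$, is required to lie in $\mathcal F_r$.

The threshold also governs mixtures of mean-field distributions (Jaakkola and Jordan, 1998).

**Corollary 10 (Mixtures).** *Let $1\le r\le n-2$. If $ab<\kappa_{n,r}$, then there is a Gaussian target for which no mixture of $r+1$ factorized distributions has an $(a,b)$-accurate covariance. Exact matching of the variances and precisions can require at least $n$ components.*

*Proof.* The covariance of the mixture is the average covariance of its components plus the covariance of their means. The first term is diagonal and nonnegative. The second is positive semidefinite of rank at most $r$. Now apply Theorem 2, taking $r=n-2$ for the last assertion. ∎

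### 5.3 Sparse Families

The *graph* of a symmetric matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero. The next bound holds even when the graph is chosen after seeing the target.

**Proposition 11 (Sparse families).** *Let $r\ge1$ and $ab<\sqrt{(n-1)/r}$. Then some target has no $(a,b)$-accurate approximation $\Psi$ for which the graph of $\Psi$ or of $\Psi^{-1}$ is $(r+1)$-colorable.*

This covers bandwidth $r$, treewidth $r$, and diagonal blocks of size $r+1$.

*Proof.* Since inversion preserves the profile, it suffices to bound the profile of a matrix $A$ whose inverse $P$ has such a graph. Fix a coloring. Every $j\ge2$ with the same color as coordinate 1 has $\pi_j=0$.

For any other color class $C$, rescale so that $P_{CC}=I$. Then rotate within $C$ so that $A_{1j}$ vanishes for all but one index $k\in C$. The rotation preserves $P_{CC}$, the sum $\sum_{j\in C}\pi_j$, and the trace $\operatorname{tr}A_{CC}=\sum_{j\in C}s_j^2$. Each new diagonal entry of $A_{CC}$ is at least 1, so $A_{kk}\le s_C^2$. Lemma 5 gives $\sum_{j\in C}\pi_j\le s_C-1$.

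There are at most $r$ such classes. By (7) and Cauchy–Schwarz,

$$s_1\le1+\sum_C(s_C-1)\le\Big(r\sum_{j\ge2}s_j^2\Big)^{1/2}.$$

For an $(a,b)$-accurate approximation of (17), this forces $1+(n-1)x\le ab\,(1+x)\sqrt{r(n-1)}$. The inequality fails for large $x$. ∎

## 6. Discussion

The three trade-offs of factorized VI behave differently as the family grows. Those between the generalized variance and one other measure end with the first factor. The trade-off between variances and precisions lasts through rank $n-2$, with worst-case size exactly $\kappa_{n,r}$. For Gaussians, the reciprocal of a marginal precision is a conditional variance. A low-rank Gaussian can therefore be unable to describe both marginal and conditional uncertainty, whichever divergence is used to fit it.

Theorem 3 also identifies the targets at risk. Rank one suffices for the variances and precisions unless a single excess variance inflation factor, $s_1^2-1$, exceeds the sum of all the others. Beyond that point, the required rank can be read from (3).

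These results concern what a family can represent. They do not show that a practical divergence selects the approximations in Proposition 9 or Theorem 4, and finding such an objective is a natural next problem. Indefinite low-rank corrections already occur in quasi-Newton methods such as Pathfinder (Zhang et al., 2022). Theorem 4 gives a reason to consider them for uncertainty quantification.

## References

K. Bhatia, N. L. Kuang, Y.-A. Ma and Y. Wang. Statistical and computational trade-offs in variational inference: a case study in inferential model selection. arXiv:2207.11208, 2022.

M. Fiedler. Relations between the diagonal elements of an M-matrix and of its inverse (in Russian). *Matematicko-fyzikálny časopis*, 12:123–128, 1962.

M. Fiedler. Relations between the diagonal elements of two mutually inverse positive definite matrices. *Czechoslovak Mathematical Journal*, 14:39–51, 1964.

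M. Fiedler and V. Pták. Diagonal blocks of two mutually inverse positive definite block matrices. *Czechoslovak Mathematical Journal*, 47:127–134, 1997.

E. Harvey, G. Pleiss and M. C. Hughes. Occam's razor is only as sharp as your ELBO. arXiv:2604.25984, 2026.

T. S. Jaakkola and M. I. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

C. C. Margossian, L. Pillaud-Vivien and L. K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. *Journal of Machine Learning Research*, 26, 2025. arXiv:2403.13748.

C. C. Margossian and L. K. Saul. The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. *UAI*, 2023.

A. C. Miller, N. J. Foti and R. P. Adams. Variational boosting: iteratively refining posterior approximations. *ICML*, 2017.

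C. Modi, D. Cai and L. K. Saul. Batch, match, and patch: low-rank approximations for score-based variational inference. *AISTATS*, 2025.

L. Ning, T. T. Georgiou, A. Tannenbaum and S. P. Boyd. Linear models based on noisy data and the Frisch scheme. *SIAM Review*, 57, 2015.

J. Odgers, B. Riegler, S. Swaroop and V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745, 2026.

V. M.-H. Ong, D. J. Nott and M. S. Smith. Gaussian variational approximation with a factor covariance structure. *Journal of Computational and Graphical Statistics*, 27, 2018.

O. Reiersøl. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9, 1941.

L. Zhang, B. Carpenter, A. Gelman and A. Vehtari. Pathfinder: parallel quasi-Newton variational inference. *Journal of Machine Learning Research*, 23, 2022.
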